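\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{On Optimality Versus the Winner's Curse in Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A best-arm identification algorithm is expected to overestimate the arm it selects and to underestimate the arms it rejects. This sign rule has been proved for particular algorithms that are monotone in the rewards, but not for algorithms with optimal sample complexity. We study the question for $K$ arms from a one-parameter exponential family and error probability $\delta$. First, we show that optimality alone determines the bias. For every asymptotically optimal algorithm, the bias of arm $k$, averaged over an interval of values of its mean, is $B_k/\log(1/\delta)$ to first order, where $B_k$ is an explicit function of the means that does not depend on the algorithm. For Track-and-Stop with D-tracking, no averaging is needed. Second, we show that an asymptotically optimal algorithm obeying the sign rule at every $\delta$ and every instance exists if and only if the functions $B_k$ have the expected signs. In that case we construct one that is monotone. The condition holds for any number of Gaussian or Poisson arms and for two Bernoulli arms. It fails for five or more Bernoulli arms: on an open set of instances, optimality forces the selected arm to be underestimated on average.
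\end{abstract}

\section{Introduction}

An adaptive experiment rarely ends with a decision alone. After a multi-armed bandit (MAB) algorithm has identified the best arm, the analyst usually reports how good that arm is and how far behind the others are. The sample means used for this purpose come from the data that drove the sampling, the stopping and the final choice, and they are biased \citep{starr1968,nie2018,shin2019}.

The sharpest tool for finding the sign of this bias is the monotonicity theorem of \citet{shin2020}. With it, they showed that lil'UCB \citep{jamieson2014} and sequential halving \citep{karnin2013} obey what we call the \emph{sign rule}: the sample mean of an arm is biased upward given that the arm is selected, and downward given that it is not. The first half of the rule is the winner's curse.

This leaves two gaps. First, neither algorithm is designed to attain the exact lower bound on sample complexity. \citet[Section 4.3]{shin2019} list Track-and-Stop \citep{garivier2016} and Top-Two sampling \citep{russo2016} among the alternatives to lil'UCB, and ask whether other algorithms also overestimate the winner. Second, it is unclear whether efficiency and monotonicity go together at all. \citet[Appendix A.2]{shin2020} argue informally that any reasonable and efficient algorithm should be monotone for the arms it rejects. However, an optimal algorithm couples the arms. When one challenger improves, the leader must be sampled more and the other challengers less. Changing one reward therefore changes which rewards of the other arms are ever seen, and this can overturn the outcome.

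As a concrete example, suppose that one of $K$ Gaussian arms exceeds all the others by $\Delta$. We show that Track-and-Stop overestimates the winner by
\[
\frac{1+o(1)}{1+\sqrt{K-1}}\cdot\frac{\Delta}{\log(1/\delta)}
\]
as the error probability $\delta$ tends to zero. No other optimal algorithm can change this constant, except by making the bias oscillate between nearby instances. Now take five Bernoulli arms, one almost always successful and four almost never. There are such instances on which Track-and-Stop \emph{underestimates} the winner for all small $\delta$, and no optimal algorithm can avoid this reversal throughout a neighborhood.

Our contributions, for arms from a one-parameter exponential family, are as follows.
\begin{itemize}
\item Theorem~\ref{thm:law} gives one first-order formula for the locally averaged conditional and marginal bias of every asymptotically optimal algorithm. It assumes nothing about how the algorithm works.
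\item Theorem~\ref{thm:char}, our main result, shows that the signs in this formula are the only obstruction to the sign rule. If they are right, there is an asymptotically optimal algorithm that is monotone on every reward table, at every $\delta$. If they are wrong anywhere, no asymptotically optimal algorithm obeys the sign rule.
\item Theorem~\ref{thm:tas} proves the formula at each fixed instance for Track-and-Stop with D-tracking, also for the empirical distribution function. With the signs computed in Proposition~\ref{prop:signs}, this answers the question of \citet{shin2019} for that algorithm and small $\delta$: yes for Gaussian and Poisson arms, and not always for Bernoulli arms.
\end{itemize}

Bias expansions for specific sequential designs are classical \citep{whitehead1986,coad1998}. So is the identity that writes the bias as a derivative of the expected reciprocal sample size \citep{coad1998,liu1999}, which we use in Lemma~\ref{lem:identity}. The idea of averaging an expansion over the parameter is due to \citet{woodroofe1986}, and planning an optimal experiment from a small pilot goes back to \citet{kiefer1963}. The closest recent work is \citet{wang2026}, who find the leading bias of stable index policies at a fixed horizon, without adaptive stopping or selection. \citet{chen2023} study conditional inference in batched experiments. None of these works asks what optimality implies for the bias, or whether it is compatible with monotonicity.

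Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the general results. Section~\ref{sec:app} applies them to specific algorithms and families, and Section~\ref{sec:summary} lists what remains open. Proofs are in the Appendix.

\section{The Stochastic Multi-Armed Bandit Model}\label{sec:model}

Let $\{P_x:x\in I\}$ be a regular natural exponential family indexed by its mean, so that $I$ is an open interval. Write $\eta(x)$ for the natural parameter, $V(x)$ for the variance and $d(y,x)$ for the Kullback--Leibler divergence of $P_y$ from $P_x$. Then
\[
\eta'(x)=1/V(x),\qquad \partial_y d(y,x)=\eta(y)-\eta(x),\qquad \partial_x d(y,x)=(x-y)/V(x).
\]
We extend $d(\cdot,x)$ to all of $\mathbb{R}$ as the Cram\'er transform of $P_x$. There are $K\ge2$ arms with laws $P_{\mu_1},\dots,P_{\mu_K}$. Let $\Theta$ be the set of $\mu\in I^K$ with a unique best arm, and $\Theta_1$ the subset on which that arm is arm $1$. Statements about $\Theta_1$ extend to $\Theta$ by relabeling.

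\subsection{The Tabular Model}

We use the tabular model of \citet{shin2020}. Column $k$ of an infinite table holds independent rewards $X_{1,k},X_{2,k},\dots$ of arm $k$, and the $i$-th pull of that arm reveals $X_{i,k}$. Let $\bar X_k(n)$ be the mean of the first $n$ entries of the column.

An algorithm consists of a sampling rule, a stopping time $\Tau$ and a choice $\kappa\in[K]$, all possibly randomized. We set $\kappa=0$ if $\Tau=\infty$, and we assume that each arm is pulled at least once. Let $N_k(t)$ and $\hat\mu_k(t)$ be the count and the sample mean of arm $k$ at time $t$. Their values at $\Tau$ are written $N_k$ and $\hat\mu_k$, and $\hat F_k$ is the empirical CDF of arm $k$ at $\Tau$. If $\Tau=\infty$, these are defined as limits.

\subsection{Optimal Best-Arm Identification}

An algorithm is \emph{$\delta$-correct} if, for every $\mu\in\Theta$, it stops almost surely and chooses the best arm with probability at least $1-\delta$. Throughout, $L:=\log(1/\delta)$. Define
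\[
G(n,n';y,z):=\inf_{x\in I}\{n\,d(y,x)+n'd(z,x)\}.
\]
For $\mu\in\Theta_1$, let $n^*(\mu)$ minimize $\sum_kn_k$ over $n\in[0,\infty)^K$ subject to
\begin{equation}\label{eq:feasible}
G(n_1,n_j;\mu_1,\mu_j)\ge1\quad\text{for all }j\ne1,
\end{equation}
and put $T^*(\mu):=\sum_kn_k^*(\mu)$. \citet{garivier2016} show that $\delta$-correct algorithms satisfy $\liminf_{\delta\to0}\E_\mu\Tau/L\ge T^*(\mu)$. They also show (their Lemma 4 and Theorem 5, after rescaling) that the minimizer is unique and positive. It is characterized by equality in \eqref{eq:feasible} together with
\begin{equation}\label{eq:kkt}
\sum_{j\ne1}\frac{d(\mu_1,x_j)}{d(\mu_j,x_j)}=1,\qquad x_j:=\frac{n_1\mu_1+n_j\mu_j}{n_1+n_j}.
\end{equation}

\begin{definition}
An algorithm, given for each $\delta\in(0,1)$, is \emph{asymptotically optimal} if it is $\delta$-correct for each $\delta$ and $\limsup_{\delta\to0}\E_\mu\Tau/L\le T^*(\mu)$ for every $\mu\in\Theta$.
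\end{definition}

\section{Optimality, Monotonicity and Signs of Biases}\label{sec:main}

\subsection{The Sign Rule for Monotone Algorithms}

\begin{definition}
An algorithm is \emph{monotone} if, for each $k$, the score
\[
R_k:=\frac{\one(\kappa=k)-\one(\kappa\ne k)}{N_k}\qquad(1/\infty:=0)
\]
is a nondecreasing function of the entries of column $k$, with everything else held fixed.
\end{definition}

Equivalently, $\one(\kappa=k)/N_k$ is nondecreasing and $\one(\kappa\ne k)/N_k$ is nonincreasing in column $k$. We recall what this implies.

\begin{proposition}[Theorem 2 in \citealp{shin2020}]\label{prop:srr}
Run a monotone algorithm on arms with arbitrary CDFs $F_1,\dots,F_K$. For each $k$ and $y$, whenever the conditioning event has positive probability,
\[
\E[\hat F_k(y)\mid\kappa=k]\le F_k(y),\qquad \E[\hat F_k(y)\mid\kappa\ne k]\ge F_k(y).
\]
In particular, if arm $k$ has finite variance, then
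\begin{equation}\label{eq:signrule}
\E[\hat\mu_k\mid\kappa=k]\ge\mu_k,\qquad \E[\hat\mu_k\mid\kappa\ne k]\le\mu_k .
\end{equation}
\end{proposition}

\subsection{The Bias of Every Optimal Algorithm}

The function $n^*$ is smooth on $\Theta_1$ (Lemma~\ref{lem:statics}). Define
\begin{equation}\label{eq:B}
B_k(\mu):=V(\mu_k)\,\frac{\partial}{\partial\mu_k}\frac1{n_k^*(\mu)} .
\end{equation}
Given $\mu$ and $k$, write $\mu(x)$ for the vector $\mu$ with its $k$-th coordinate replaced by $x$.

\begin{theorem}\label{thm:law}
Consider any asymptotically optimal algorithm. Fix $k\in[K]$ and $x_0<x_1$ such that $\mu(x)\in\Theta_1$ for all $x\in[x_0,x_1]$. Let $C$ be any event containing $\{\kappa=1\}$. Then
\[
\lim_{\delta\to0}\int_{x_0}^{x_1}L\,\E_{\mu(x)}[\hat\mu_k-x\mid C]\,\frac{dx}{V(x)}=\int_{x_0}^{x_1}B_k(\mu(x))\,\frac{dx}{V(x)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:law}. The event $C$ may be the whole space, which gives the marginal bias. It may also be $\{\kappa=1\}$, or $\{\kappa\ne k\}$ for $k\ne1$. The interval may be arbitrarily short. Thus the bias is $B_k/L$ to first order on every fixed scale, whatever the algorithm.

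\begin{remark}\label{rem:finite}
A weaker statement holds for every $\delta$-correct algorithm, with no limit. Take $k=1$, $\mu\in\Theta_1$ and $x_0=\max_{j\ne1}\mu_j$. Then
\[
\int_{x_0}^{\mu_1}\E_{\mu(x)}[(\hat\mu_1-x)\one(\kappa=1)]\,\frac{dx}{V(x)}\ge\frac{(1-\delta)^2}{\E_\mu N_1}-\delta .
\]
So a fast algorithm must accumulate a winner's curse between the tie and $\mu$. This does not fix the sign at $\mu$ itself.
\end{remark}

\subsection{When Optimal Algorithms Can Obey the Sign Rule}

\begin{theorem}\label{thm:char}
Fix the exponential family and $K\ge2$. The following are equivalent.
\begin{enumerate}
\item[(i)] On all of $\Theta_1$, $B_1\ge0$ and $B_j\le0$ for each $j\ne1$.
\item[(ii)] Some asymptotically optimal algorithm is monotone for every $\delta$.
\item[(iii)] Some asymptotically optimal algorithm satisfies \eqref{eq:signrule} for every $\delta$, every $\mu\in\Theta$ and every $k$.
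\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:char}. Its substance is the implication from (i) to (ii). Condition (i) says only that $n_1^*$ is nonincreasing in $\mu_1$ and that $n_j^*$ is nondecreasing in $\mu_j$. Statement (ii) concerns every table of real numbers, including tables that look like no i.i.d.\ sample.

We now describe the algorithm. Fix $x_*\in I$ and set
\[
m:=\lceil\sqrt L\,\rceil,\qquad M:=m^4,\qquad \Gamma:=\{x_*\}\cup\big(I\cap[-m,m]\cap m^{-1}\mathbb{Z}\big),\qquad \Lambda:=L+\log(2KM^2|\Gamma|^2).
\]
Let $H_k(n):=\max_{m\le i\le n}\bar X_k(i)$. Write $i\succ j$ if there are integers $n,n'\in[m,M]$ and points $y>z$ of $\Gamma$ with
\[
\bar X_i(n)\ge y,\qquad \bar X_j(n')\le z,\qquad G(n,n';y,z)\ge\Lambda .
\]
To \emph{read} $n$ entries of a column means to pull that arm until it has at least $n$ samples.

\begin{itemize}
\item {\bf Pilot.} Read $m$ entries of each column. The \emph{leader} $c$ is the arm with the largest $\bar X_c(m)$, with ties broken by label. Let $q_i$ be a point of $\Gamma$ nearest to $\bar X_i(m)$.

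\item {\bf Duels.} Run the following for each $j\ne c$. Let $\theta(y,z)$ be the vector $q$ with coordinate $c$ replaced by $y$ and coordinate $j$ replaced by $z$. Call $(y,z)\in\Gamma^2$ a \emph{plan} if $c$ is the unique best arm of $\theta(y,z)$. Its sizes are
\[
\nu(y,z):=m\vee\lceil\Lambda n_c^*(\theta(y,z))\rceil,\qquad \nu'(y,z):=m\vee\lceil\Lambda n_j^*(\theta(y,z))\rceil .
\]
At stage $n=m,m+1,\dots,M$, read $n$ entries of column $c$. A plan is \emph{eligible} if $y\le\bar X_c(n)$ and $\nu(y,z)\le n$. Let $y_n$ be the largest point of $\Gamma$ not exceeding $\bar X_c(n)$, and read
\[
\rho(n):=M\wedge\max\{\nu'(y_n,z):(y_n,z)\text{ is eligible}\}
\]
entries of column $j$, with $\rho(n):=m$ if no such plan exists. The stage \emph{succeeds} if some eligible plan has $\nu'(y,z)\le M$ and $H_j(\nu'(y,z))\le z$. The duel ends at the first success. If no stage succeeds, read $M$ entries of column $j$.

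\item {\bf Early stopping.} If $c\succ j$ for all $j\ne c$, stop and choose $c$.

\item {\bf Fallback.} Otherwise, for $n=M,M+1,\dots$, read $n$ entries of every column. Stop and choose $i$ as soon as some $x\in I$ satisfies $\bar X_i(n)>x>\max_{j\ne i}\bar X_j(n)$ and $n\,d(\bar X_k(n),x)\ge\log(4Kn(n+1)/\delta)$ for all $k$.
\end{itemize}

Three features overcome the coupling described in the Introduction. The amount $\rho(n)$ read from a challenger at a given stage does not depend on that challenger's rewards. A leader with better rewards keeps every plan that it had before. Finally, the pilot means of third arms affect how long a duel takes, but not the relation $\succ$ that decides the outcome.

\section{Applications}\label{sec:app}

\subsection{Track-and-Stop}

Let $w^*:=n^*/T^*$, extended to an arbitrary probability vector outside $\Theta$. After one pull of each arm, Track-and-Stop with D-tracking \citep{garivier2016} uses the following rules.
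\begin{itemize}
\item Sampling: if $\min_jN_j(t)<\sqrt t-K/2$, pull a least sampled arm. Otherwise pull an arm that maximizes $tw_j^*(\hat\mu(t))-N_j(t)$.
\item Stopping: let $a$ be the empirically best arm at time $t$. Stop when
\[
Z(t):=\min_{j\ne a}G(N_a(t),N_j(t);\hat\mu_a(t),\hat\mu_j(t))>\gamma(t,\delta).
\]
\item Choosing: $\kappa=a$.
\end{itemize}
We assume that $|\gamma(t,\delta)-L|\le c_0\log(t+L+2)$ for a constant $c_0$. This covers the thresholds $\log(c\,t^\alpha/\delta)$ of \citet{garivier2016}.

\begin{theorem}\label{thm:tas}
Fix $\mu\in\Theta_1$ and $k\in[K]$. Let $X\sim P_{\mu_k}$, and let $f$ be a function such that $f(X)$ has moments of all orders. For Track-and-Stop as above, any event $C\supseteq\{\kappa=1\}$ and any $\epsilon>0$,
\[
\E_\mu\Big[\frac1{N_k}\sum_{i=1}^{N_k}f(X_{i,k})\;\Big|\;C\Big]-\E f(X)=\frac{\Cov(f(X),X)}{V(\mu_k)}\cdot\frac{B_k(\mu)}{L}+O(L^{-3/2+\epsilon})
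\]
as $\delta\to0$. In particular, the bias of $\hat\mu_k$ is $B_k(\mu)/L+O(L^{-3/2+\epsilon})$.
\end{theorem}

The proof is in Appendix~\ref{app:tas}. Taking $f=\one(\cdot\le y)$ gives the bias of the empirical CDF. Its leading term has the sign opposite to that of $B_k$ at every $y$ with $0<F_k(y)<1$.

\subsection{Gaussian, Poisson and Bernoulli Arms}

\begin{proposition}\label{prop:signs}
Let $\mu\in\Theta_1$.
\begin{enumerate}
\item[(a)] For Gaussian arms with a common known variance, put $\Delta_j:=\mu_1-\mu_j$ and $\omega_j:=(n_j^*)^3/\sum_{i=1}^K(n_i^*)^3$. Then
\[
B_1=\sum_{j\ne1}\omega_j\Delta_j,\qquad B_j=-(1-\omega_j)\Delta_j\quad(j\ne1).
\]
\item[(b)] For Gaussian, Poisson and Bernoulli arms, $B_j<0$ for every $j\ne1$.
\item[(c)] $B_1>0$ for Gaussian and Poisson arms. It is also positive for Bernoulli arms if $K=2$ or $\mu_1\le1/2$.
\item[(d)] For Bernoulli arms and each $K\ge5$, $B_1<0$ on a nonempty open subset of $\Theta_1$, which has $(1,0,\dots,0)$ in its closure.
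\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:signs}. Combining it with the three theorems gives the following.

\begin{corollary}\label{cor:main}
For any number of Gaussian or Poisson arms, and for two Bernoulli arms, there is a monotone asymptotically optimal algorithm. In these cases, at each $\mu\in\Theta$ and for all small enough $\delta$, Track-and-Stop overestimates the best arm and underestimates the others, marginally and given a correct choice.

For $K\ge5$ Bernoulli arms, no asymptotically optimal algorithm is monotone or obeys the sign rule at all instances. At each $\mu$ in the open set of Proposition~\ref{prop:signs}(d), Track-and-Stop satisfies $\E_\mu[\hat\mu_1\mid\kappa=1]<\mu_1$ for all small enough $\delta$.
\end{corollary}

By \eqref{eq:B}, the reversal occurs where the optimal allocation gives \emph{more} samples to the leader as the leader improves. Adaptive sampling then outweighs adaptive stopping.

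Proposition~\ref{prop:signs}(a) also yields a correction that is valid at the stopping time and given a correct selection. For Gaussian arms under Track-and-Stop, consider $\hat\mu_k-B_k(\hat\mu)/L$, computed with the selected arm in the role of arm $1$. Its bias given $C$ is $o(1/L)$. Indeed, $B_k(\hat\mu)\to B_k(\mu)$ in probability, and $|B_k(\hat\mu)|\le\max_i\hat\mu_i-\min_i\hat\mu_i$ is bounded in mean square.

\subsection{Top-Two Allocations}

Top-Two algorithms \citep{russo2016} aim at the allocation $n^\beta(\mu)$ that gives equality in \eqref{eq:feasible} and has $n_1=\beta\sum_kn_k$, for a fixed $\beta\in(0,1)$. The proof of Theorem~\ref{thm:law} uses optimality only to identify the limit of $N_k/L$. Hence the theorem holds, with $n^\beta$ in place of $n^*$, for any $\delta$-correct algorithm with $N_k/L\to n_k^\beta(\mu)$ in probability on $\Theta_1$.

For such algorithms the averaged bias has the expected signs in every family. Let $\psi_j(n_1)$ be the value of $n_j$ that gives equality in \eqref{eq:feasible}. It decreases in $n_1$ and $\mu_1$ and increases in $\mu_j$, and $n_1^\beta$ solves $\sum_{j\ne1}\psi_j(n_1)=n_1(1-\beta)/\beta$. So raising $\mu_1$ lowers $n_1^\beta$. Raising $\mu_j$ raises $n_1^\beta$, and hence the sum, while it lowers every term other than the $j$-th. So it raises $n_j^\beta$. The Bernoulli reversal is therefore a cost of exact optimality.

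\section{Summary}\label{sec:summary}

In one-parameter exponential families, the optimal allocation determines the first-order averaged bias of every optimal best-arm identification algorithm. It also decides whether optimality is compatible with the finite-sample sign rule. Several questions remain.
\begin{itemize}
\item We have not decided condition (i) of Theorem~\ref{thm:char} for three or four Bernoulli arms. It reduces to the sign of the explicit expression \eqref{eq:winner}.
\item Theorem~\ref{thm:tas} is asymptotic. We do not know whether Track-and-Stop itself obeys the sign rule at every $\delta$ for Gaussian arms.
\item Our expansions condition on events that contain the correct decision. Given a wrong decision, we obtain only the sign of the bias, and only for the monotone algorithm.
\end{itemize}

\appendix
\section*{\centerline{SUPPLEMENTARY MATERIAL}}
\section{Proofs}

We use two standard facts about a column with law $P_x$. The Chernoff bound gives $\P(\bar X(n)\ge y)\le e^{-nd(y,x)}$ for $y\ge x$, and likewise for the lower tail. Hence $\P(n\,d(\bar X(n),x)\ge u)\le2e^{-u}$. Doob's inequality for reverse martingales gives
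\begin{equation}\label{eq:doob}
\E\sup_{n\ge1}|\bar X(n)-x|^2\le4V(x).
\end{equation}

\subsection{The Optimal Allocation and Proof of Proposition~\ref{prop:signs}}\label{app:signs}

Fix a challenger $j$ and $r>0$. Let $x\in(\mu_j,\mu_1)$ be the unique solution of $d(\mu_1,x)=r\,d(\mu_j,x)$, and put
\[
a:=\mu_1-x,\qquad b:=x-\mu_j,\qquad \Delta:=a+b,\qquad e:=\eta(\mu_1)-\eta(x),\qquad g:=\frac{d(\mu_j,x)}b,\qquad g_1:=\frac{d(\mu_1,x)}a .
\]
Define
\[
v:=d(\mu_1,x)+ag,\qquad u:=d(\mu_j,x)+bg_1 .
\]
We regard $x$, $v$ and $u$ as functions of $(\mu_1,\mu_j,r)$, and subscripts $r,\mu_1,\mu_j$ denote their partial derivatives. The optimality conditions say that $n_1a=n_jb$ and $n_1d(\mu_1,x)+n_jd(\mu_j,x)=1$. Together with \eqref{eq:kkt}, they become
\begin{equation}\label{eq:system}
1/n_1^*=v(\mu_1,\mu_j,r_j),\qquad 1/n_j^*=u(\mu_1,\mu_j,r_j)\quad(j\ne1),\qquad \sum_{j\ne1}r_j=1 .
\end{equation}

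\begin{lemma}\label{lem:statics}
In every family, $n^*$ is smooth on $\Theta_1$, and $n_1^*$ is strictly increasing in each $\mu_j$, $j\ne1$. There are positive weights $\pi_j$ summing to one such that
\begin{equation}\label{eq:winner}
\frac{\partial}{\partial\mu_1}\frac1{n_1^*}=\sum_{j\ne1}\pi_js_j,\qquad s_j:=e+g-\frac{e\,g\,V(x)\Delta}{b(a+rb)}\bigg|_{r=r_j}.
\end{equation}
Moreover, $\partial(1/n_j^*)/\partial\mu_j\le u_{\mu_j}(\mu_1,\mu_j,r_j)$.
\end{lemma}

\begin{proof}
Differentiating the equation that defines $x$ gives
\[
x_r<0,\qquad x_{\mu_j}>0,\qquad x_{\mu_1}=\frac{eV(x)}{a+rb}.
\]
With the means held fixed, the derivatives of $v$ and $u$ in $x$ are $-g\Delta/b<0$ and $g_1\Delta/a>0$. Hence $v_r>0$, $u_r<0$ and $v_{\mu_1}=s_j$. At fixed $x$, the ratio $g$ decreases in $\mu_j$, by convexity of $d(\cdot,x)$. Hence $v_{\mu_j}<0$.

Since $v_r>0$, the implicit function theorem applies to \eqref{eq:system}, and $n^*$ is smooth. Let $\pi_j$ be proportional to $1/v_r(\mu_1,\mu_j,r_j)$. Differentiate \eqref{eq:system} and use that the $r_j$ have a constant sum. This gives \eqref{eq:winner}, and also
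\[
\frac{\partial}{\partial\mu_j}\frac1{n_1^*}=\pi_jv_{\mu_j}<0,\qquad \frac{\partial r_j}{\partial\mu_j}=-(1-\pi_j)\frac{v_{\mu_j}}{v_r}\ge0 .
\]
The last claim follows because $u_r<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
(a) Let the variance be $\sigma^2$ and put $v_k:=1/n_k^*$. The optimality conditions are $v_1+v_j=\Delta_j^2/(2\sigma^2)$ and $v_1^{-2}=\sum_{j\ne1}v_j^{-2}$. Taking differentials,
\[
\sigma^2\,dv_1=\sum_{j\ne1}\omega_j\Delta_j(d\mu_1-d\mu_j),\qquad \sigma^2\,dv_j=\Delta_j(d\mu_1-d\mu_j)-\sigma^2\,dv_1 .
\]
Both formulas follow.

(b) All three families satisfy
\begin{equation}\label{eq:chi}
d(y,x)\le(y-x)^2/V(x).
\end{equation}
For Poisson and Bernoulli arms this follows from $\log t\le t-1$. By \eqref{eq:chi}, the derivative of $g_1$ in $x$, which is $d(\mu_1,x)/a^2-1/V(x)$, is nonpositive. Now write
\[
u=g_1\big\{(1/r-1)a+\Delta\big\},
\]
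and note that $r=r_j\le1$. Raising $\mu_j$ at fixed $r$ raises $x$. So $g_1$ and $a$ do not increase, and $\Delta$ decreases at unit rate. Thus $u_{\mu_j}<0$, and Lemma~\ref{lem:statics} gives $B_j<0$.

(c) We have $s_j>0$ if and only if
\begin{equation}\label{eq:spos}
(e+g)\,b\,(a+rb)>e\,g\,V(x)(a+b).
\end{equation}
By \eqref{eq:chi}, $gV(x)\le b$. If $K=2$, then $r=1$ and \eqref{eq:spos} follows. In the other cases $V$ is nondecreasing on $[x,\mu_1]$, so $eV(x)\le a$. The right side of \eqref{eq:spos} is then at most $eab+gab$, which is less than the left side.

(d) Take $\mu_2=\dots=\mu_K$, so that each $r_j$ equals $r=1/(K-1)\le1/4$. Then $B_1=V(\mu_1)s$, where
\[
s=g+e(1-1/Q),\qquad Q:=\frac{b(a+rb)}{gV(x)\Delta}.
\]
Let $(\mu_1,\mu_2)\to(1,0)$. Then $x$ tends to the root $\bar x\in(0,1)$ of $-\log\bar x=rD$, where $D:=-\log(1-\bar x)$. So $g$ stays bounded, $e\to\infty$, and
\[
Q\to\frac{\bar x}D\Big(1+\frac{r\bar x}{1-\bar x}\Big)\le\frac{\bar x}D\Big(1+\frac{\sqrt{\bar x}}D\Big).
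\]
Here we used $rD=-\log\bar x\le(1-\bar x)/\sqrt{\bar x}$.

Since $r\le1/4$, we have $\bar x^4\ge1-\bar x$, which forces $\bar x>0.72$. Both $\bar x/D$ and $\sqrt{\bar x}/D$ decrease in $\bar x$, and $-\log0.28>1.27$. So the limit of $Q$ is at most $(0.72/1.27)(1+0.85/1.27)<0.95$. Hence $s\to-\infty$. Since $B_1$ is continuous, the set where it is negative is open.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

We begin with the classical identity, in the form that we need.

\begin{lemma}\label{lem:identity}
For any algorithm, any $k$ and any $x_0<x_1$ in $I$,
\[
\E_{\mu(x_1)}\frac{\one(\kappa=1)}{N_k}-\E_{\mu(x_0)}\frac{\one(\kappa=1)}{N_k}=\int_{x_0}^{x_1}\E_{\mu(x)}[(\hat\mu_k-x)\one(\kappa=1)]\,\frac{dx}{V(x)} .
\]
\end{lemma}

\begin{proof}
The event $A_n:=\{\kappa=1,N_k=n\}$ depends on column $k$ only through its first $n$ entries. Differentiating their joint density gives
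\[
\frac{d}{dx}\P_{\mu(x)}(A_n)=\frac n{V(x)}\,\E_{\mu(x)}[(\bar X_k(n)-x)\one(A_n)].
\]
Divide by $n$, integrate, and sum over $n$. Fubini's theorem applies by \eqref{eq:doob}.
\end{proof}

For a $\delta$-correct algorithm we also have
\begin{equation}\label{eq:alt}
\P_\lambda(\kappa=1)\le\delta\quad\text{whenever }\lambda_1\le\max_{j\ne1}\lambda_j .
\end{equation}
Indeed, such a $\lambda$ is a limit of points of $\Theta\setminus\Theta_1$, and $\P_\lambda(\kappa=1,\Tau\le t)$ is continuous in $\lambda$ for each $t$. Remark~\ref{rem:finite} follows from Lemma~\ref{lem:identity}, from \eqref{eq:alt} at $\mu(x_0)$, and from the Cauchy--Schwarz inequality at $\mu$.

\begin{lemma}\label{lem:limit}
For an asymptotically optimal algorithm and $\mu\in\Theta_1$, we have $L\,\E_\mu[\one(\kappa=1)/N_k]\to1/n_k^*(\mu)$.
\end{lemma}

\begin{proof}
We first show that $N/L\to n^*(\mu)$ in probability, where $N=(N_1,\dots,N_K)$. Fix $j\ne1$ and $x\in I$, and obtain $\lambda$ from $\mu$ by setting coordinates $1$ and $j$ to $x$. Let $\ell$ be the log-likelihood ratio of $\mu$ against $\lambda$ at time $\Tau$. By \eqref{eq:alt}, for each $\epsilon>0$,
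\[
\P_\mu(\kappa=1,\ \ell\le(1-\epsilon)L)\le\delta e^{(1-\epsilon)L}\to0 .
\]
The difference $\ell-N_1d(\mu_1,x)-N_jd(\mu_j,x)$ is a stopped martingale with second moment $O(\E_\mu\Tau)=O(L)$. Also $\P_\mu(\kappa=1)\to1$. Therefore
\[
\P_\mu\big(N_1d(\mu_1,x)+N_jd(\mu_j,x)\le(1-2\epsilon)L\big)\to0 .
\]
The vectors $N/L$ are tight. Letting $x$ range over a countable dense set, we see that any subsequential weak limit $n$ satisfies \eqref{eq:feasible} almost surely. By Fatou's lemma, $\E\sum_kn_k\le T^*(\mu)$. Uniqueness of the minimizer gives $n=n^*(\mu)$ almost surely.

It remains to control small values of $N_k$. Change only coordinate $k$ of $\mu$, so that arm $1$ is tied for best, and call the result $\lambda$. Let $W$ be the likelihood ratio of $P_{\mu_k}$ against $P_{\lambda_k}$ for one reward. The natural parameter space is open, so $\E_\lambda W^p<\infty$ for some $p>1$. The event $\{\kappa=1,N_k\le\epsilon L\}$ involves at most $\epsilon L$ entries of column $k$. H\"older's inequality and \eqref{eq:alt} give
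\[
\P_\mu(\kappa=1,N_k\le\epsilon L)\le\delta^{1-1/p}(\E_\lambda W^p)^{\epsilon L/p}.
\]
For small $\epsilon$ this is $o(1/L)$, so the event contributes $o(1)$ to $L\,\E_\mu[\one(\kappa=1)/N_k]$. Off this event, $L\,\one(\kappa=1)/N_k\le1/\epsilon$, and bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
On the segment, $\P_{\mu(x)}(\kappa\ne1)\le\delta$. By \eqref{eq:doob} and the Cauchy--Schwarz inequality,
\[
\E_{\mu(x)}[\hat\mu_k-x\mid C]=\E_{\mu(x)}[(\hat\mu_k-x)\one(\kappa=1)]+O(\sqrt\delta)
\]
uniformly in $x\in[x_0,x_1]$. Apply Lemma~\ref{lem:identity}, and then Lemma~\ref{lem:limit} at the two endpoints. The limit is $1/n_k^*(\mu(x_1))-1/n_k^*(\mu(x_0))$, which is the stated integral by \eqref{eq:B}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

Proposition~\ref{prop:srr} shows that (ii) implies (iii).

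Assume (iii). Apply Theorem~\ref{thm:law} with $C=\{\kappa=1\}$ for $k=1$, and with $C=\{\kappa\ne k\}$ for $k\ne1$. The integral of $B_k/V$ over every segment then has the sign required in (i). Since $B_k$ is continuous, (i) holds.

Now assume (i). We show that the algorithm of Section~\ref{sec:main} satisfies (ii). When $c$ is the unique best arm of $\theta$, condition (i) and Lemma~\ref{lem:statics} give, for $j\ne c$:
\begin{enumerate}
\item[(M1)] $n_c^*(\theta)$ is nonincreasing in $\theta_c$;
\item[(M2)] $n_j^*(\theta)$ is nondecreasing in $\theta_j$;
\item[(M3)] $n_c^*(\theta)$ is strictly increasing in $\theta_j$.
\end{enumerate}

\paragraph{Step 1: the algorithm uses only entries that it has read.}
Consider stage $n$ of duel $j$, and a value $z$ that appears in some eligible plan. Let $\nu'_z$ be the smallest $\nu'(y,z)$ among the eligible plans with this $z$. Since $H_j$ is nondecreasing, some plan with this $z$ makes the stage succeed if and only if $\nu'_z\le M$ and $H_j(\nu'_z)\le z$. By (M1), the plan $(y_n,z)$ is eligible, so $\nu'_z\le\nu'(y_n,z)$. Hence $\nu'_z\le\rho(n)$ whenever $\nu'_z\le M$, and success can be decided from the entries read.

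The function $G$ is nondecreasing and homogeneous in its first two arguments. So a success with plan $(y,z)$ gives $G(n,\nu'(y,z);y,z)\ge\Lambda$, and hence $c\succ j$. If the duel has no success, $M$ entries of both columns have been read, and these decide whether $c\succ j$. Thus the algorithm stops early with choice $c$ exactly on the event
\[
W_c:=\{c\text{ is the leader, and }c\succ j\text{ for all }j\ne c\}.
\]

\paragraph{Step 2: monotonicity.}
Let the table $X'$ be obtained from $X$ by raising entries of column $k$. Primes denote quantities computed from $X'$. Before the fallback all counts are at most $M$, and in the fallback all are at least $M$. Hence $R_k\ge1/M$ on $W_k$, $R_k\le-1/M$ on $W_c$ for $c\ne k$, and $|R_k|\le1/M$ in the fallback.

Suppose that $W_k$ holds for $X$. Then it holds for $X'$. The plans of each duel and their sizes do not depend on column $k$. A plan eligible at stage $n$ under $X$ is eligible under $X'$, so each successful stage remains successful. Now $N_k$ is the largest final stage of the duels, so $N_k'\le N_k$ and $R_k'\ge R_k$.

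Suppose that $W_c$ holds for $X'$, for some $c\ne k$. Then it holds for $X$, because $c$ remains the leader, $c\succ k$ persists, and the other relations $c\succ j$ do not involve column $k$. After the pilot, arm $k$ is read only in its own duel. In that duel the plans, their eligibility and the numbers $\rho(n)$ do not depend on column $k$. A stage that succeeds under $X'$ also succeeds under $X$. The count $N_k$ is the maximum of $\rho(n)$ up to the first success, or $M$ if there is none. So $N_k\le N_k'$ and $R_k\le R_k'$.

In the remaining cases, $X$ leads to an early loss for $k$ or to the fallback, and $X'$ leads to the fallback or to an early win for $k$. By the bounds on $R_k$, we need only compare two fallback runs. The fallback rule does not depend on the pilot or the duels, and at most one arm meets its criterion at each $n$. The function $d(\cdot,x)$ is nondecreasing away from $x$. So raising column $k$ can only add indices $n$ at which $k$ meets the criterion, and can only remove indices at which another arm does. Hence $R_k'\ge R_k$.

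\paragraph{Step 3: correctness.}
Let $\mu\in\Theta_1$, $i\ne1$ and $y>z$. Let $x$ be the point of $[z,y]$ nearest to $\mu_i$. Since $\mu_i<\mu_1$, the Chernoff bound gives
\[
\P_\mu(\bar X_i(n)\ge y,\ \bar X_1(n')\le z)\le e^{-n\,d(y,x)-n'd(z,x)}\le e^{-G(n,n';y,z)} .
\]
So the probability that $i\succ1$ for some $i$ is at most $KM^2|\Gamma|^2e^{-\Lambda}=\delta/2$.

Suppose that the fallback chooses $i\ne1$ at index $n$, using the point $x$. Either $\mu_i\le x<\bar X_i(n)$ or $\bar X_1(n)<x<\mu_1$. In both cases some arm $k$ has $n\,d(\bar X_k(n),\mu_k)\ge\log(4Kn(n+1)/\delta)$. Summing over $k$ and $n$ bounds the probability of this by $\delta/2$. The fallback stops almost surely, by the strong law of large numbers.

\paragraph{Step 4: optimality.}
Fix $\mu\in\Theta_1$ and let $\delta\to0$, so that $m=o(L)$, $M\ge L^2$ and $\Lambda=(1+o(1))L$. Let $\mathcal E$ be the event that $|\bar X_k(n)-\mu_k|\le m^{-1/4}$ for all $k$ and all $n\ge m$. The Chernoff bound gives $\P_\mu(\mathcal E^c)=O(e^{-c_1\sqrt m})$ for some $c_1>0$. The $o(1)$ terms below are deterministic and hold on $\mathcal E$.

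The leader is arm $1$, $q=\mu+o(1)$, and $y_n=\mu_1+o(1)$ for all $n$. In duel $j$, let $y$ be the largest grid point below $\mu_1-m^{-1/4}$ and $z$ the smallest grid point above $\mu_j+m^{-1/4}$. The plan $(y,z)$ has sizes $(n_1^*(\mu)+o(1))L$ and $(n_j^*(\mu)+o(1))L$. It makes stage $\nu(y,z)$ succeed. So the duel ends by stage $(n_1^*(\mu)+o(1))L$.

At any stage $n$ up to the end of the duel, an eligible plan $(y_n,z')$ has $n_1^*(\theta(y_n,z'))\le n_1^*(\mu)+o(1)$. By (M3) and continuity, $z'\le\mu_j+o(1)$. By (M2), it follows that $\rho(n)\le(n_j^*(\mu)+o(1))L$. All duels succeed, and so $\Tau\le(T^*(\mu)+o(1))L$ on $\mathcal E$.

Let $n_f\ge M$ be the first index at which the fallback criterion is met. On every table, $\Tau\le Kn_f$. The quantity $n^{-1}\log(4Kn(n+1)/\delta)$ tends to zero uniformly over $n\ge M$. So, for small $\delta$, the criterion is met at $n$ whenever all the $\bar X_k(n)$ lie in fixed small neighborhoods of the $\mu_k$. Hence $\P_\mu(n_f>n)=O(e^{-c_2n})$ for $n\ge M$, and
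\[
\E_\mu\Tau\le(T^*(\mu)+o(1))L+KM\,\P_\mu(\mathcal E^c)+K\,\E_\mu(n_f-M)=(T^*(\mu)+o(1))L .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:tas}}\label{app:tas}

Fix $\epsilon\in(0,1/10)$. The constants $c,c'>0$ may change from line to line and do not depend on $\delta$. The sampling rule does not depend on $\delta$, so we may let it run forever. Let $\mathcal E_L$ be the event that, for all arms $j$ and all $0\le n'<n\le L^2$,
\[
\Big|\sum_{i=n'+1}^n(X_{i,j}-\mu_j)\Big|\le L^\epsilon\sqrt{n-n'},\qquad n\,d(\bar X_j(n),\mu_j)\le L^\epsilon,
\]
and that the first bound also holds for the variables $f(X_{i,k})-\E f(X)$. Rosenthal's inequality and the Chernoff bound give $\P(\mathcal E_L^c)=O(L^{-A})$ for every $A$. In Steps 1 and 2 we work on $\mathcal E_L$, with $L$ large.

\paragraph{Step 1: tracking.}
Suppose that $\min_jN_j(t)<\sqrt{t/2}-K/2$. Then every pull between times $t/2$ and $t$ went to an arm with fewer than $\sqrt t$ samples, which is impossible for large $t$. So $\min_jN_j(t)\ge\sqrt t/2$ for large $t$. It follows that $\hat\mu(t)=\mu+O(L^{\epsilon-1/8})$ for $L^{1/2}\le t\le L^2$.

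Put $\phi_j(t):=tw_j^*(\hat\mu(t))$. If arm $j$ is pulled at time $s+1$ with $s\ge L^{1/2}$, then $N_j(s)\le\phi_j(s)$. For a forced pull, this holds because $\sqrt s\le\phi_j(s)$. For a tracking pull, it holds because the differences $\phi_i(s)-N_i(s)$ sum to zero. Therefore
\begin{equation}\label{eq:track}
N_j(t)\le1+\max\Big\{L^{1/2},\ \max_{L^{1/2}\le s\le t}\phi_j(s)\Big\}.
\end{equation}
For $L^{2/3}\le t\le L^2$, this gives $N_j(t)\le(w_j^*(\mu)+o(1))t$. The counts sum to $t$, so equality holds.

Now let $2L^{2/3}\le t\le L^2$. For $L^{1/2}\le s\le t/2$ we have $\phi_j(s)\le\phi_j(t)$. For $t/2\le s\le t$, all counts are of order $t$, so $|\hat\mu(t)-\hat\mu(s)|\le c'L^\epsilon\sqrt{t-s}/t$ on $\mathcal E_L$. Since $w^*$ is Lipschitz near $\mu$,
\[
\phi_j(s)-\phi_j(t)\le c'L^\epsilon\sqrt{t-s}-c(t-s)=O(L^{2\epsilon}).
\]
Insert this in \eqref{eq:track} and use again that the counts sum to $t$. We obtain
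\begin{equation}\label{eq:track2}
N_j(t)=tw_j^*(\hat\mu(t))+O(L^{2\epsilon}).
\end{equation}

\paragraph{Step 2: stopping.}
For $t\le2L^{2/3}$, bound $G$ by taking $x=\mu_1$, and use
\[
d(y,\mu_1)=d(y,\mu_j)+(y-\mu_j)(\eta(\mu_j)-\eta(\mu_1))+d(\mu_j,\mu_1).
\]
This gives $Z(t)=O(t+L^\epsilon\sqrt t+L^\epsilon)=o(L)$, so the algorithm does not stop.

For $2L^{2/3}\le t\le L^2$, the empirically best arm is arm $1$, and $G$ is Lipschitz in the counts. Equality holds in \eqref{eq:feasible} at $n^*$, so \eqref{eq:track2} gives
\begin{equation}\label{eq:Z}
Z(t)=t/T^*(\hat\mu(t))+O(L^{2\epsilon}).
\end{equation}
Hence $\kappa=1$ and $\Tau=(T^*(\mu)+o(1))L$. It follows that $\hat\mu=\mu+O(L^{\epsilon-1/2})$ and $\hat\mu(\Tau)-\hat\mu(\Tau-1)=O(L^{\epsilon-1})$. Applying \eqref{eq:Z} at $\Tau-1$ and at $\Tau$ gives $\Tau=LT^*(\hat\mu)+O(L^{2\epsilon})$. By \eqref{eq:track2},
\begin{equation}\label{eq:counts}
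N_j=L\,n_j^*(\hat\mu)+O(L^{2\epsilon})\quad\text{for all }j .
\end{equation}

\paragraph{Step 3: the complement of $\mathcal E_L$.}
For $L'\ge L$, apply \eqref{eq:Z} with $L'$ in place of $L$, at $t=\lfloor L'^2\rfloor$. It shows that $\Tau\le L'^2$ on $\mathcal E_{L'}$. So $\P(\Tau>L'^2)=O(L'^{-A})$ for every $A$. Put
\[
\xi:=\sum_{i=1}^{N_k}(f(X_{i,k})-\E f(X)),\qquad \zeta_j:=\sum_{i=1}^{N_j}(X_{i,j}-\mu_j).
\]
By the Minkowski and Cauchy--Schwarz inequalities, $\|\xi\|_4\le c'\sum_{i\ge1}\P(\Tau\ge i)^{1/8}=O(L^2)$. The same bound holds for $\zeta_j$ and $\Tau$. So $\mathcal E_L^c$ contributes $O(L^{-A})$, for every $A$, to each expectation below. Since $C\supseteq\mathcal E_L$, conditioning on $C$ has an effect of the same order.

\paragraph{Step 4: the expansion.}
Write $v_j:=1/n_j^*$, and evaluate these functions and their derivatives at $\mu$. On $\mathcal E_L$, both $\xi$ and $\zeta_j$ are $O(L^{1/2+\epsilon})$. By \eqref{eq:counts},
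\[
\hat\mu_j-\mu_j=\zeta_j/N_j=v_j\zeta_j/L+O(L^{2\epsilon-1}).
\]
A Taylor expansion of $v_k(\hat\mu)$ in \eqref{eq:counts} then gives
\[
\frac\xi{N_k}=\frac{v_k\,\xi}L+\frac1{L^2}\sum_{j=1}^Kv_j\,\frac{\partial v_k}{\partial\mu_j}\,\xi\zeta_j+O(L^{3\epsilon-3/2}).
\]
The variables $\xi$ and $\zeta_j$ are martingales in the time of the experiment, stopped at $\Tau$, and $\E\Tau<\infty$. Only one arm is pulled at a time, so Wald's identities give
\[
\E\xi=0,\qquad \E[\xi\zeta_j]=\one(j=k)\Cov(f(X),X)\,\E N_k .
\]
Finally, $\E N_k=L/v_k+O(L^{1/2+\epsilon})$ by \eqref{eq:counts}. Therefore
\[
\E\Big[\frac\xi{N_k}\;\Big|\;C\Big]=\frac{\Cov(f(X),X)}L\,\frac{\partial v_k}{\partial\mu_k}+O(L^{3\epsilon-3/2}).
\]
Since $\epsilon$ is arbitrarily small, the theorem follows from \eqref{eq:B}. \qed

\end{document}
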